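# A Sharp Price for Blind Directions in Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-homogeneous partially observable Markov decision processes whose emission matrix is well conditioned except on an $m$-dimensional subspace, about which nothing is assumed. With time-varying dynamics, one such blind direction already forces a number of episodes exponential in the horizon. With time-homogeneous dynamics, $A$ actions and horizon $H$, it is shown that each blind direction costs a factor $AH^2$. For fixed $m$ and up to logarithms, an $\varepsilon$-optimal policy can be learned from $(AH^2)^{m+2}/\varepsilon^2$ episodes, times a polynomial of fixed degree in the remaining parameters, and $(AH^2)^{m-1}/\varepsilon^2$ episodes can be necessary. It is also shown that the Bayes filter forgets its initial state exponentially fast apart from $m$ real numbers, which gives planning in quasi-polynomial time.

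## 1 Main

A central difficulty in reinforcement learning is that different states of the environment may look alike. In a general partially observable Markov decision process (POMDP), learning a good policy can take a number of episodes exponential in the horizon $H$ [1]. The usual remedy is to assume that the emission matrix has full column rank and is well conditioned. Polynomially many episodes then suffice [2], [3], and planning takes quasi-polynomial time [4]. This assumption is fragile. It fails as soon as two states, among any number, emit the same distribution. If the transitions may depend on time, one such pair is enough to build the exponentially hard combination locks of [1], [2].

Here we determine what happens when the transitions do not depend on time. The emission matrix may be singular, or arbitrarily close to singular, on an unknown subspace of dimension $m$. We say that it has $m$ *blind directions*. We show that

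(i) any two beliefs that can be told apart in $H$ steps can be told apart in $m+1$ steps, with a loss of order $H^m$ that does not depend on the number of states,

(ii) the number of episodes needed for learning is exponential only in $m$,

(iii) the base of this exponential is $AH^2$, up to factors polynomial in $m$ and $\log(AH)$, and

(iv) the filter has fading memory apart from $m$ numbers, so that planning remains quasi-polynomial for fixed $m$.

No mixing, reachability or multi-step rank condition is imposed. We know of no earlier sample bound polynomial in both the number of states and the horizon in this generality, even for $m=1$.

Several weakenings of the full-rank assumption have been studied. Multi-step revealing models [3] require a matrix of longer tests to be well conditioned, and decodable models [7] require a short window to determine the state. Both conditions can fail when $m=1$. The closest work is that of Chen, Bai and Mei [5] and Liu, Netrapalli, Szepesvári and Jin [6]. They show that a low-rank model is learnable when short tests control long ones, and they derive this stability property from conditions such as those above. Our algorithm and its analysis follow their template. The new step is that time-homogeneity supplies the stability property. Latent MDPs are learnable at a cost exponential only in the number of contexts [8]. That result is incomparable with ours, because the context never changes but the number of blind directions grows with the state space. Model recovery with states that look alike is studied in [9], [10].

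The exact version of (i) follows from the classical dimension argument for probabilistic automata [11]. For deterministic machines, a factor $A$ per undetected state appears in the conformance tests of Vasilevskii [12] and Chow [13]. Quantitatively, Dann et al. [14] use the Cayley–Hamilton theorem to extrapolate the rewards of a stationary policy in a low-rank MDP, with a power of $H$ proportional to the rank. For products of different matrices, a uniform polynomial growth bound was conjectured in [15] and proved in [16]. Its degree is governed by the full dimension, whereas we need a degree governed by $m$.

Our proofs use the fact that the unnormalized filter is linear in its state, however it depends on its inputs. We measure this state by a norm that gives fading weight to late observations, in the manner of Rota and Strang [17], and analyze that norm with Peetre's $K$-functional [18]. Part (iv) uses Lewis weights [19] to build a volume that contracts. Contraction of areas has been used for a similar purpose for quantum trajectories [20].

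## 2 Results

We first describe the model and then state the results. The proofs are in the Methods section.

**Notation.** $\mathbf 1$ is the all-ones vector. The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. For a seminorm $p$ and a subspace $F$, we write $\operatorname{dist}_p(x,F)=\min_{y\in F}p(x-y)$, and $\operatorname{dist}_1$ refers to the $\ell_1$ norm. Inequalities between seminorms are pointwise. The letter $c$ denotes a sufficiently large absolute constant.

### 2.1 Mathematical model and blind directions

A POMDP $\theta$ has $S$ states, $A\ge2$ actions and $O$ observations. It consists of an initial distribution $\mu$, an $O\times S$ emission matrix $E$ and $S\times S$ transition matrices $P_a$. The matrices are column-stochastic and do not depend on time. At each of the $H$ steps of an episode, the hidden state emits an observation $o$, the learner chooses an action $a$, and the state moves according to $P_a$. Policies may depend on the whole history. The reward is a known function of the observed trajectory, with values in $[0,1]$.

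Let $D_o$ be the diagonal matrix formed from row $o$ of $E$, and let $M_{oa}=P_aD_o$. The unnormalized filter obeys
$$x_h=M_{o_ha_h}x_{h-1},\qquad x_0=\mu .$$
For a word $w=o_1a_1\cdots o_ha_h$ of length $|w|=h$, its solution is $M_w\mu$, where $M_w=M_{o_ha_h}\cdots M_{o_1a_1}$. Under a policy $\pi$ the word has probability $\pi(w)f_\theta(w)$. Here $f_\theta(w)=\mathbf 1^\top M_w\mu$, and $\pi(w)$ is the product of the action probabilities along $w$. The law of a full episode is denoted by $\mathbb P^\pi_\theta$.

**Definition 1.** Let $0\le m<S$ and $0<\gamma\le1$. A POMDP is *$(m,\gamma)$-observable* if there is an $m$-dimensional subspace $\mathcal N\subset\mathbb R^S$ such that
$$\|Ex\|_1\ge\gamma\operatorname{dist}_1(x,\mathcal N)\qquad\text{for all }x\in\mathbb R^S .$$

If $\sigma_{S-m}(E)\ge\alpha>0$, the definition holds with $\gamma=\alpha/\sqrt S$, taking $\mathcal N$ to be spanned by the last $m$ right singular vectors. Thus $m=0$ is the familiar full-rank setting. If each state emits a fixed symbol and all $O$ symbols are used, the definition holds with $m=S-O$ and $\gamma=1$.

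### 2.2 Short tests control long tests

For $x\in\mathbb R^S$ define the seminorm
$$\|x\|_{[t]}=\max_\pi\sum_{|w|=t}\pi(w)\,|\mathbf 1^\top M_wx| .$$
When $x$ is a difference of two beliefs, this is the largest $\ell_1$ distance between their trajectory laws over $t$ steps. It is nondecreasing in $t$, it is at most $\|x\|_1$, and $\|x\|_{[1]}=\|Ex\|_1$.

**Theorem 2.** *In every $(m,\gamma)$-observable POMDP, for all $H\ge1$ and $x\in\mathbb R^S$,*
$$\|x\|_{[H]}\le K\,\|x\|_{[m+1]},\qquad K=\frac2\gamma\,(156\,m^2H)^m ,$$
*with the convention $0^0=1$.*

The theorem does not make the matrix of $(m+1)$-step tests well conditioned, and that matrix may well be singular. It says that whatever these tests nearly miss stays small for $H$ steps under every policy.

### 2.3 Sample complexity

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm which, given $S$, $m$ and $\gamma$, interacts with any $(m,\gamma)$-observable POMDP $\theta_*$ for at most*
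$$c\,(m+2)^{cm}\;\frac{S^6(S+O)}{\gamma^2\varepsilon^2}\;(AH^2)^{m+2}\,\log^2\frac{2SAOH}{\gamma\varepsilon\delta}$$
*episodes and returns a POMDP $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\max_\pi\|\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_{\theta_*}\|_1\le\varepsilon .$$
*On this event, for every reward function, an optimal policy of $\hat\theta$ is $\varepsilon$-optimal in $\theta_*$.*

The algorithm is not told $E$ or $\mathcal N$. The next theorem shows that the base $AH^2$ is the correct one.

**Theorem 4.** *Let $m\ge2$, $0<\varepsilon\le1/16$ and $\Gamma=(m\log_2(AH))^c$, and suppose that $A,H\ge\Gamma$. There is a family of $(m,\gamma)$-observable POMDPs with $S,O,1/\gamma\le\Gamma$, sharing the same known $\mu$, $E$ and reward, with the following property. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every member needs at least*
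$$\frac1{\varepsilon^2}\left(\frac{AH^2}{\Gamma}\right)^{m-1}$$
*episodes in the worst case.*

### 2.4 Fading memory and planning

With full rank, the belief is almost determined by a short window of the past [4]. With blind directions this is false, because a hidden bit can persist forever. However, no more than $m$ numbers can persist.

**Theorem 5.** *Let $k=m+2$. In every $(m,\gamma)$-observable POMDP, for every policy $\pi$ and every $L\ge0$,*
$$\sum_{|w|=L}\pi(w)\,\sigma_k(M_w)\le S^k\exp\!\left(-\frac{\gamma^2L}{8k^6}\right).$$

Thus $M_w$ is, on average, exponentially close to a matrix of rank $m+1$. After normalization, a belief is approximately specified by the last $L$ steps and $m$ real coordinates.

**Corollary 6.** *Let an $(m,\gamma)$-observable POMDP be given, with reward $\sum_h r_h(o_h,a_h)$ and $0\le r_h\le1/H$. For $\varepsilon\in(0,1)$, an $\varepsilon$-optimal policy can be computed with*
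$$(AO)^{c\,(m+2)^7\gamma^{-2}\log(2SH/\varepsilon)}$$
*real arithmetic operations and singular value decompositions of $S\times S$ matrices.*

## 3 Discussion

A small example illustrates Theorem 2. Take states $0,1,\dots,m+1$, all emitting the same symbol except for state $m+1$. States $0$ and $m+1$ are absorbing. Every other state $j$ moves to $j+1$ with probability $1/H$ and otherwise stays. This model is $(m,1)$-observable. Let $x$ be the difference of the point masses at $1$ and $0$. Then
$$\|x\|_{[m]}=0,\qquad \|x\|_{[m+1]}=2H^{-m},\qquad \|x\|_{[H]}=2\Pr\{\mathrm{Bin}(H-1,1/H)\ge m\}.$$
The last quantity has a positive limit as $H\to\infty$. Hence neither the test length $m+1$ nor the power $H^m$ can be reduced.

This example is not hard to learn, since the learner can simply wait. The family in Theorem 4 removes that option without adding blind directions. A learner who does not know a long list of passwords survives for only a few steps, and so sees each slow transition with an amplitude of order $1/H$. Detecting that amplitude in noise costs $H^2$, and finding the action that enables the transition costs $A$.

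In summary, for time-homogeneous models the full-rank assumption can be given up one dimension at a time, at a price of $AH^2$ per dimension. Three limitations remain. The exponents $m-1$ and $m+2$ differ by an additive constant. The lower bound uses at least polylogarithmically many actions. Finally, the learner of Theorem 3 is not computationally efficient, and we do not know whether learning can be done within the time bound of Corollary 6.

## 4 Methods

We use three standard facts about finite-dimensional real normed spaces.

- **Auerbach's lemma.** There is a basis of unit vectors whose coordinate functionals have norm one. Together with the Hahn–Banach theorem, this gives a projection of norm at most $m$ onto any $m$-dimensional subspace.
- **John's theorem.** For a norm $p$ in dimension $m$ there is a Euclidean norm with $|\cdot|\le p\le\sqrt m\,|\cdot|$.
- **The Krein–Krasnoselskii–Milman lemma** [21, Ch. IV]. If $F$ and $\mathcal N$ are subspaces with $\dim F>\dim\mathcal N$, then some nonzero $v\in F$ has $\operatorname{dist}(v,\mathcal N)=\|v\|$.

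### 4.1 Proof of Theorem 2

For $m=0$ we have $\|x\|_{[H]}\le\|x\|_1\le\|Ex\|_1/\gamma$. Assume from now on that $m\ge1$. For a seminorm $p$ define the seminorm
$$(Tp)(x)=\sum_o\max_a p(M_{oa}x).$$
The map $T$ is monotone, subadditive and positively homogeneous. Dynamic programming gives $\|\cdot\|_{[t+1]}=T\|\cdot\|_{[t]}$. The norm $q=\|\cdot\|_1$ satisfies $Tq\le q$.

Fix $\zeta\in(0,1]$ and define
$$e(x)=\max\{|\mathbf 1^\top x|,\ \operatorname{dist}_q(x,\mathcal N),\ \zeta q(x)\},\qquad e_0=e,\qquad e_{j+1}=\max(e,Te_j).$$
The norms $e_j$ are nondecreasing in $j$. By Definition 1 and induction,
$$e_j\le\gamma^{-1}\|\cdot\|_{[j+1]}+\zeta q. \tag{1}$$

Next introduce the weight $\lambda=2^{-1/H}$, and set $r_0=e$ and $r_{t+1}=\max(e,\lambda Tr_t)$. These norms increase with $t$ and are bounded by $q$. Their limit $p$ is a norm satisfying
$$p=\max(e,\lambda Tp),\qquad e\le p\le q,\qquad \|\cdot\|_{[H]}\le T^Hp\le2p. \tag{2}$$
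Induction on $t$, using the first identity in (2), gives
$$p\le r_t+(\lambda T)^tp. \tag{3}$$

**Step 1: $p\le2r_{t_*}$ for $t_*=12m^2H$.** Put $U=(\lambda T)^H$, so that $Up\le p$ and $Uq\le q/2$. For $s\ge0$ let
$$g_s(x)=\min_z\{p(x-z)+s\,q(z)\}.$$
This is the largest seminorm below both $p$ and $sq$. The seminorm $Ug_s$ is below both $p$ and $sq/2$, and therefore
$$Ug_s\le g_{s/2}. \tag{4}$$
We will show that $g_s$ changes appreciably only near $m+1$ values of $s$.

Let $\Pi$ be a projection onto $\mathcal N$ with $q(\Pi z)\le m\,q(z)$. Since $I-\Pi$ vanishes on $\mathcal N$,
$$q(z-\Pi z)\le(m+1)\operatorname{dist}_q(z,\mathcal N)\le(m+1)\,p(z),$$
and hence $p(\Pi z)\le(m+2)\,p(z)$.

Apply John's theorem to $p$ and to $q$ on $\mathcal N$, and diagonalize the two Euclidean norms simultaneously. This gives a basis $v_1,\dots,v_m$ of $\mathcal N$ and numbers $0<d_1\le\dots\le d_m$ such that, for $v=\sum_l b_lv_l$,
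$$\|b\|_2\le p(v)\le\sqrt m\,\|b\|_2,\qquad \|(d_lb_l)_l\|_2\le q(v)\le\sqrt m\,\|(d_lb_l)_l\|_2 .$$
Since $p\le q$, we have $d_1\ge d_0:=m^{-1/2}$. Set $s_i=m^{3/2}/d_i$ for $0\le i\le m$, and $s_{m+1}=0$.

Fix $i\in\{0,\dots,m\}$. For a vector $z$ with $\Pi z=\sum_l b_lv_l$, write $z^+=\sum_{l>i}b_lv_l$ and $z^-=z-z^+$. If $i<m$ then
$$p(z^+)\le\frac{\sqrt m}{d_{i+1}}\,q(\Pi z)\le s_{i+1}\,q(z).$$
For $i=m$ the same bound $p(z^+)\le s_{i+1}q(z)$ holds because $z^+=0$. Also, since $\sqrt m\,d_i\ge1$,
$$q(z^-)\le(m+1)\,p(z)+\sqrt m\,d_i\,(m+2)\,p(z)\le\frac{5m^3}{s_i}\,p(z).$$
Take $z$ to be a minimizer in the definition of $g_{s_{i+1}}(x)$. Then $p(x-z)\le p(x)$, so $p(z)\le2p(x)$. For every $s\ge0$ we obtain
$$g_s(x)\le p(x-z)+p(z^+)+s\,q(z^-)\le g_{s_{i+1}}(x)+10m^3\,\frac s{s_i}\,p(x).$$
Choosing $s=2^{-6m}s_i$ and using (4) gives
$$U^{6m}g_{s_i}\le g_{s_{i+1}}+10m^32^{-6m}\,p .$$
Now $g_{s_0}=p$, because $s_0\ge1$ and $p\le q$, while $g_{s_{m+1}}=0$. Chaining these $m+1$ inequalities and using $Up\le p$ yields
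$$U^{6m(m+1)}p\le10m^3(m+1)2^{-6m}\,p\le p/2 .$$
Since $6m(m+1)\le12m^2$, it follows that $(\lambda T)^{t_*}p\le p/2$. By (3), $p\le2r_{t_*}$.

**Step 2: no subspace is both nearly invisible and nearly invariant.** Let $F$ be a nonzero subspace, and put
$$\Delta=\operatorname{dist}_p(\cdot,F),\qquad g=\max(e,T\Delta),\qquad \eta=\max\{g(x):x\in F,\ p(x)=1\}.$$
Let $\rho_t\le1$ be the maximum of $r_t$ over the same unit sphere. For any $x$, with nearest point $y\in F$,
$$r_t(x)\le\rho_t\,p(y)+\Delta(x)\le\rho_t\,p(x)+2\Delta(x).$$
Applying $\lambda T$ and restricting to $F$ gives $\rho_{t+1}\le\rho_t+2\eta$. We have $\rho_0\le\eta$, and $\rho_{t_*}\ge1/2$ by Step 1. Therefore
$$\eta\ge\frac1{4t_*+2}. \tag{5}$$

**Step 3: removing the blind directions one at a time.** We construct subspaces $F_j$ of dimension $m-j$ such that
$$\operatorname{dist}_p(\cdot,F_j)\le(13t_*)^j\,e_j. \tag{6}$$
For $j=0$ take $F_0=\mathcal N$, which works because $p\le q$.

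Given $F_j$ with $j<m$, use the notation of Step 2 with $F=F_j$. Then $g\le(13t_*)^je_{j+1}$ by (6). Also $g\le2p$, since $T\Delta\le Tp\le p/\lambda$. Let $x_0$ attain $\eta$. By the Hahn–Banach theorem there is a linear functional $\varphi$ with $|\varphi|\le g$ and $\varphi(x_0)=\eta$. Set $F_{j+1}=F_j\cap\ker\varphi$.

For any $x$, with nearest point $y\in F_j$, the vector $y-\varphi(y)x_0/\eta$ lies in $F_{j+1}$, and $|\varphi(y)|\le g(x)+2\Delta(x)$. Consequently
$$\operatorname{dist}_p(x,F_{j+1})\le\Delta(x)+\frac{g(x)+2\Delta(x)}\eta\le\Big(1+\frac3\eta\Big)(13t_*)^j\,e_{j+1}(x).$$
By (5), $1+3/\eta\le12t_*+7\le13t_*$, which completes the induction.

For $j=m$, inequality (6) reads $p\le(156m^2H)^me_m$. Combining this with (1) and (2) and letting $\zeta\to0$ proves the theorem. ∎

### 4.2 Proof of Theorem 3

Let $\Theta$ be the set of $(m,\gamma)$-observable POMDPs of the given size, and write $f_*=f_{\theta_*}$. For an episode budget $n$, define
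$$\kappa=\frac{\varepsilon}{8KHS^2},\qquad R=1+\lceil HS\log_2(1/\kappa)\rceil,\qquad \xi=\frac1{4n(H+1)(S+O)},$$
$$J=(1+1/\xi)^{S+SO+S^2A},\qquad \beta=1+\ln(2J/\delta),\qquad n_0=\lceil40\beta A^{m+1}/\kappa^2\rceil .$$
Since $\beta$ is logarithmic in $n$, we can choose $n\ge RHn_0$ within the bound stated in the theorem.

**The algorithm.** Start with any deterministic policy $\pi$, and repeat the following for at most $R$ rounds.

1. For each $h=0,\dots,H-1$, run $n_0$ episodes of the policy $\pi^{(h)}$, which takes its first $h$ actions from $\pi$ and the rest uniformly at random.
2. Let $\mathcal C$ be the set of $\theta\in\Theta$ whose log-likelihood $\sum_i\ln f_\theta(\tau_i)$, over all episodes $\tau_i$ so far, is within $\beta$ of the supremum over $\Theta$.
3. If there is a deterministic policy under which two members of $\mathcal C$ have laws more than $\varepsilon$ apart in $\ell_1$, make it the new $\pi$. Otherwise stop.

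The output is any member of the last set $\mathcal C$. The $\ell_1$ distance between two models is maximized by a deterministic policy. It therefore suffices to show that, with probability at least $1-\delta$, the set $\mathcal C$ always contains $\theta_*$ and the algorithm stops in item 3.

**Step 1: the confidence sets.** This is the standard likelihood argument, as in [3]. Put
$$\mathsf h_\pi^2(f,f')=\sum_{|\tau|=H}\pi(\tau)\big(\sqrt{f(\tau)}-\sqrt{f'(\tau)}\big)^2 .$$
Rounding every parameter of $\theta$ up to a multiple of $\xi$ gives a function $\bar f\ge f_\theta$ with $\sum_\tau\pi(\tau)\bar f(\tau)\le1+1/n$ for all $\pi$. At most $J$ functions $\bar f$ arise.

Let $\pi_i$ be the policy of episode $i$, and let $b_i=\sum_\tau\pi_i(\tau)\sqrt{\bar f(\tau)f_*(\tau)}$. Since $be^{1-b}\le1$, both
$$\prod_{i\le t}\frac{\bar f(\tau_i)}{(1+1/n)f_*(\tau_i)}\qquad\text{and}\qquad\prod_{i\le t}e^{1-b_i}\sqrt{\frac{\bar f(\tau_i)}{f_*(\tau_i)}}$$
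are nonnegative supermartingales. By Ville's inequality, with probability at least $1-\delta$ both stay below $2J/\delta$ for every $\bar f$. We work on this event.

The first bound gives $\theta_*\in\mathcal C$. For $\theta\in\mathcal C$, the second gives $\sum_i(1-b_i)\le3\beta/2$. Moreover $\mathsf h^2_{\pi_i}(\bar f,f_*)\le2(1-b_i)+1/n$ and $\mathsf h^2_{\pi_i}(\bar f,f_\theta)\le1/n$. Hence $\sum_i\mathsf h^2_{\pi_i}(f_\theta,f_*)\le6\beta+4\le10\beta$. For every policy $\pi$ already used and every $h<H$, this implies
$$\mathsf h^2_{\pi^{(h)}}(f_\theta,f_*)\le\frac{\kappa^2}{4A^{m+1}}. \tag{7}$$

Fix $\theta\in\mathcal C$, and mark the matrices of the two models by superscripts. Define a joint seminorm, nondecreasing in $t$, by
$$\|(x,y)\|_{[t]}=\max_\pi\sum_{|u|=t}\pi(u)\,|\mathbf 1^\top M^*_ux-\mathbf 1^\top M^\theta_uy| .$$
Let $x_w=M^*_w\mu^*$ and $t_h=\min(m+2,H-h)$. We claim that, for every policy $\pi$ already used and every $h<H$,
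$$\sum_{|w|=h}\pi(w)\,\|(x_w,M^\theta_w\mu^\theta)\|_{[t_h]}\le\kappa. \tag{8}$$
Indeed, the left side is the $\ell_1$ distance between the two laws of the first $h+t_h$ observations under some deterministic policy that agrees with $\pi$ on its first $h$ actions. At most $m+1$ further actions affect these observations, and $\pi^{(h)}$ matches them with probability at least $A^{-(m+1)}$. The squared Hellinger distance between the two laws is thus at most $A^{m+1}$ times the left side of (7). The $\ell_1$ distance is at most twice the Hellinger distance, which gives (8).

**Step 2: a large error is caused by a local error.** Define
$$\mathcal E_h(x)=\min_y\|(x,y)\|_{[t_h]} .$$
This is a seminorm on $\mathbb R^S$ with $\mathcal E_h(x)\le\|x\|_1$. For $|w|=h\ge1$, let $y_w$ attain this minimum at $x=x_w$. For the empty word let $y_w=\mu^\theta$. In both cases put $\epsilon_w=\|(x_w,y_w)\|_{[t_{|w|}]}$. When $|w|=H$ we have $\epsilon_w=0$, that is, $\mathbf 1^\top y_w=f_*(w)$.

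For a word $v=woa$ put $z_v=M^\theta_{oa}y_w-y_v$. Telescoping along an episode $\tau$ gives
$$f_\theta(\tau)-f_*(\tau)=\sum_{h=1}^H\mathbf 1^\top M^\theta_{\tau_{>h}}\,z_{\tau_{\le h}} .$$
For $|v|=h$ we have $\min(m+1,H-h)=t_{h-1}-1\le t_h$. Theorem 2, applied to the model $\theta$, therefore gives
$$\|z_v\|^\theta_{[H-h]}\le K\|z_v\|^\theta_{[t_{h-1}-1]}\le K\Big(\|(M^*_{oa}x_w,M^\theta_{oa}y_w)\|_{[t_{h-1}-1]}+\epsilon_v\Big).$$
Summed over $o$, with $a$ chosen as any function of $o$, the first term in the bracket is at most $\epsilon_w$. Hence every deterministic policy $\pi$ satisfies
$$\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta_*}\|_1\le2K\sum_{h=0}^{H-1}\sum_{|w|=h}\pi(w)\,\epsilon_w. \tag{9}$$

**Step 3: the number of rounds.** We use determinant doubling, as for barycentric spanners [22]. For each $1\le h<H$ keep a list $\mathcal V_h$, initially the coordinate vectors of $\mathbb R^S$ multiplied by $\kappa$. Every later entry will have the form $\sum_{|w|=h}\pm\pi'(w)x_w$ for a policy $\pi'$ selected by the algorithm.

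Suppose that item 3 selects a new policy $\pi$. Then some $\theta\in\mathcal C$ is more than $\varepsilon/2$ away from $\theta_*$ under $\pi$. By (9), some $h$ has
$$\sum_{|w|=h}\pi(w)\,\epsilon_w>\frac{\varepsilon}{4KH}=2S^2\kappa .$$
Inequality (8) rules out $h=0$, so $\epsilon_w=\mathcal E_h(x_w)$ in this sum.

By Auerbach's lemma, applied modulo the kernel of $\mathcal E_h$, there are at most $S$ linear functionals $\varphi_l$ with $\max_l|\varphi_l|\le\mathcal E_h\le\sum_l|\varphi_l|$. For one of them, call it $\varphi$, and a suitable choice of signs, the vector $v=\sum_{|w|=h}\pm\pi(w)x_w$ satisfies $\varphi(v)>2S\kappa$. On the other hand, $|\varphi|\le\kappa$ on all of $\mathcal V_h$. This follows from $\mathcal E_h\le\|\cdot\|_1$ for the initial entries and from (8) for the others.

Expand $v$ in a basis from $\mathcal V_h$ of largest absolute determinant. Some coefficient exceeds $2$ in absolute value, so adding $v$ to $\mathcal V_h$ more than doubles the largest determinant. This determinant starts at $\kappa^S$. It never exceeds $1$, because all the vectors have $\ell_1$ norm at most $1$. Each list therefore grows at most $S\log_2(1/\kappa)$ times, and the algorithm stops in item 3 within $R$ rounds. ∎

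### 4.3 Proof of Theorem 4

Let $r=\lceil3m\log_2(AH)\rceil$, let $\ell$ be a prime in $[4r,8r]$, and put
$$\rho=\frac{8m^2}H,\qquad C=\Big\lfloor\frac{A-1}{4\ell}\Big\rfloor,\qquad \Lambda=2^{12}m^7r^4 .$$
For large enough $c$, the hypotheses give $\rho\le1$, $C\ge A/(64r)$ and $256\Lambda\le\Gamma\le AH^2$.

**States and emissions.** The ordinary states are the lines in the plane $\mathbb F_\ell^2$ with slope $j\in\{0,\dots,m\}$. We call $j$ the *class* of the line. A line emits a uniformly random one of its points. Two further states, *win* and *end*, emit their own symbols, and both move to *end*. The reward is $1$ if the symbol of *win* is observed and $0$ otherwise. The initial state is a uniformly random line of class $1$.

Among the lines, an entry of $E^\top E$ equals $1/\ell$ on the diagonal, $0$ for distinct parallel lines, and $1/\ell^2$ otherwise. This block has eigenvalue $1/\ell$ on vectors summing to zero in each class, and $(m+1)/\ell$ on constant vectors. It has eigenvalue $0$ on the remaining $m$-dimensional space, which consists of the vectors that are constant on each class and sum to zero. So $\sigma_{S-m}(E)=\ell^{-1/2}$, and the model is $(m,\gamma)$-observable with
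$$S=(m+1)\ell+2,\qquad O=\ell^2+2,\qquad 1/\gamma=\sqrt{\ell S}.$$
All three are at most $\Gamma$.

**Transitions.** The secret consists of a password $\psi(o)\in\{1,\dots,4\ell\}$ for each point $o$, and of keys $\kappa_1,\dots,\kappa_{m-1}\in\{1,\dots,C\}$. All of these are drawn independently and uniformly. The ordinary actions are the pairs $(b,\kappa)$ of a password and a key. All remaining actions mean *stop*.

On a line of class $j\ge1$, the action $(b,\kappa)$ is *accepted* if $b=\psi(o)$ for some point $o$ of that line. The next class is determined as follows.

- If $j=0$, or if the action is not accepted, the next class is $0$.
- If it is accepted, $j<m$ and $\kappa=\kappa_j$, the next class is $j+1$ with probability $\rho$ and $j$ otherwise.
- In all other cases the next class is $j$.

The next line is uniform within its class. On *stop*, a line of class $m$ moves to *win* with probability $\frac12+4\varepsilon$, and any other line does so with probability $\frac12$. Otherwise the line moves to *end*.

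Until the learner stops, each observation is uniform on the plane and independent of the past and of the current class. Let $u$ be the conditional probability of class $m$ at the time of stopping, given the history and the secret. Set $u=0$ if there is no stop before step $H$. The secret affects the observed law only through the winning probability $\frac12+4\varepsilon u$. The value of a policy is at most $\frac12+4\varepsilon\,\mathbb Eu$.

**A policy that knows the secret.** Always answer $o$ with the password $\psi(o)$. Use $\kappa_1,\dots,\kappa_{m-1}$ in turn, each for $\lfloor H/(2m)\rfloor\ge H/(4m)$ steps, and then stop. Every action is accepted, and class $m$ is missed with probability at most $me^{-2m}\le1/4$. The optimal value is thus at least $\frac12+3\varepsilon$. Consequently an $\varepsilon$-optimal policy must have $\mathbb Eu\ge1/2$.

**A policy that does not know the secret.** We claim that every policy independent of the secret satisfies
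$$\mathbb E\,u^2\le\vartheta:=2\Big(\frac\Lambda{AH^2}\Big)^{m-1}, \tag{10}$$
where the expectation is over both the secret and the episode.

The ordinary steps of the episode are independent of the secret. If there are fewer than $mr$ of them, pad them with uniform points and the action $(1,1)$. Divide the first $mr$ steps into $m$ blocks of length $r$. Let $\mathcal F$ be the event that, for some block and some class $j\ge1$, every action in the block would be accepted by the line of class $j$ through the observed point.

Fix the block and the class. Reveal the steps in order, together with the passwords on the lines of that class met within the block. A new point falls on an already revealed line with probability at most $r/\ell\le1/4$. A fresh line accepts the action with probability at most $\ell/(4\ell)=1/4$. Hence
$$\Pr(\mathcal F)\le m^22^{-r}\le(AH^2)^{-m}.$$

A path that avoids class $0$ for $mr$ steps changes class at most $m-1$ times. It therefore stays in one class throughout some block, which implies $\mathcal F$. Outside $\mathcal F$, then, $u=0$ unless the learner stops after fewer than $mr$ ordinary steps. In that case $u\le(mr\rho)^{m-1}$. Moreover $u=0$ unless all the secret keys occur among the first $mr$ keys played, an event of probability at most $(mr/C)^{m-1}$. Thus
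$$\mathbb E\,u^2\le\Big(\frac{m^3r^3\rho^2}C\Big)^{m-1}+(AH^2)^{-m}\le\vartheta,$$
which proves (10). Note that $\vartheta\le1/16$.

**Conclusion.** Consider the null environment, in which every stop wins with probability $\frac12$. There, all policies played or returned by the algorithm are independent of the secret. By (10) and the inequalities of Jensen and Markov, the returned policy is $\varepsilon$-optimal for the secret with probability at most $4\vartheta\le1/4$. Also,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+4\varepsilon u)\big)=-\tfrac12\ln(1-64\varepsilon^2u^2)\le64\varepsilon^2u^2 .$$
By the chain rule and (10), the divergence between the null and the true joint laws of the secret and $n$ episodes is at most $64n\varepsilon^2\vartheta$. Pinsker's inequality gives $3/4\le1/4+\sqrt{32n\varepsilon^2\vartheta}$. Therefore
$$n\ge\frac1{128\,\varepsilon^2\vartheta}\ge\frac1{\varepsilon^2}\Big(\frac{AH^2}\Gamma\Big)^{m-1}.\qquad∎$$

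### 4.4 Proof of Theorem 5

If $k>S$ there is nothing to prove. For an $S\times k$ matrix $X$ with rows $X_i^\top$, define
$$\Phi(X)=\inf_\omega\ \det\Big(\sum_{i:X_i\ne0}\frac{X_iX_i^\top}{\omega_i}\Big)^{1/(2k)},$$
where $\omega$ ranges over the probability vectors that are positive on the nonzero rows. We will prove that
$$\sum_o\max_a\Phi(M_{oa}X)\le\Big(1-\frac{\gamma^2}{8k^6}\Big)\Phi(X). \tag{11}$$

For a column-stochastic $P$ and any $y$ in the column space of $X$, the Cauchy–Schwarz inequality gives $\sum_j(Py)_j^2/(P\omega)_j\le\sum_iy_i^2/\omega_i$, with terms $0/0$ omitted. Hence $\Phi(PX)\le\Phi(X)$, and it suffices to bound $\sum_o\Phi(D_oX)$. If $X$ has rank below $k$, all terms vanish, so assume that it has rank $k$.

The determinant diverges when the weight of a nonzero row tends to zero. The infimum is thus attained, at some $\omega$ supported exactly on the nonzero rows. Multiplying $X$ on the right by an invertible matrix scales both sides of (11) equally. We may therefore assume that the minimizing sum is the identity, so that $\Phi(X)=1$. The first-order condition says that $\|X_i\|_2/\omega_i$ is constant. Taking traces, we find unit vectors $u_i$ with
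$$X_i=\sqrt k\,\omega_iu_i,\qquad k\sum_i\omega_iu_iu_i^\top=I .$$

Put $\nu_o=\sum_iE_{oi}\omega_i$. Observations with $\nu_o=0$ have $D_oX=0$ and can be ignored. For the others let
$$G_o=\frac k{\nu_o}\sum_iE_{oi}\,\omega_iu_iu_i^\top .$$
The weights $E_{oi}\omega_i/\nu_o$ show that $\Phi(D_oX)\le\nu_o\det(G_o)^{1/(2k)}$. The eigenvalues of $G_o$ lie in $[0,k]$ and sum to $k$. On this interval $\ln y\le(y-1)-(y-1)^2/(2k)$. Since also $\|G_o-I\|_F^2\le k^2$,
$$\det(G_o)^{1/(2k)}\le\exp\Big(-\frac{\|G_o-I\|_F^2}{4k^2}\Big)\le1-\frac{\|G_o-I\|_F^2}{8k^2}.$$
Therefore (11) follows once we show that
$$\sum_o\nu_o\|G_o-I\|_F^2\ge\frac{\gamma^2}{k^4}. \tag{12}$$

On the space of traceless symmetric $k\times k$ matrices, consider the quadratic form
$$B(Q)=\sum_i\omega_i(u_i^\top Qu_i)^2 .$$
Its trace is $\sum_i\omega_i\|u_iu_i^\top-I/k\|_F^2=(m+1)/k$. Its eigenvalues are at most $1/k$, because $B(Q)\le\sum_i\omega_i\|Qu_i\|_2^2=\|Q\|_F^2/k$. There are fewer than $k^2$ eigenvalues, so the $(m+1)$-st largest is at least $k^{-3}$.

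For $Q$ in the span of the top $m+1$ eigenvectors, define $v_Q\in\mathbb R^S$ by $v_Q(i)=k\omega_i\,u_i^\top Qu_i$, with zeros where $\omega_i=0$. If $\|Q\|_F=1$, then $|u_i^\top Qu_i|\le1$, and so $\|v_Q\|_1\ge kB(Q)\ge k^{-2}$. In particular, the vectors $v_Q$ form a space of dimension $m+1$. By the Krein–Krasnoselskii–Milman lemma, some $Q$ with $\|Q\|_F=1$ has $\operatorname{dist}_1(v_Q,\mathcal N)=\|v_Q\|_1$. Definition 1 now gives
$$\frac\gamma{k^2}\le\|Ev_Q\|_1=\sum_o\nu_o\,|\langle G_o-I,Q\rangle|\le\Big(\sum_o\nu_o\|G_o-I\|_F^2\Big)^{1/2}.$$
This proves (12), and with it (11).

Finally, let $X$ range over the $\binom Sk$ matrices formed by $k$ columns of the identity. Each has $\Phi(X)\le\sqrt k$. For any $S\times S$ matrix $M$, the $k\times k$ principal minors of $M^\top M$ sum to at least $\sigma_k(M)^{2k}$. Since $\Phi(Y)\ge\det(Y^\top Y)^{1/(2k)}$, it follows that $\sigma_k(M)\le\sum_X\Phi(MX)$. Applying (11) $L$ times and using $\sqrt k\binom Sk\le S^k$ completes the proof. ∎

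### 4.5 Proof of Corollary 6

Let $\eta=\varepsilon/(2H)$ and $L=\lceil8k^6\gamma^{-2}\ln(S^{k+1}/\eta)\rceil$, so that the bound of Theorem 5 is at most $\eta/\sqrt S$.

For each word $w$ of length $L$, consider the span of the top $m+1$ left singular vectors of $M_w$. Take a grid that is an $(\eta/\sqrt S)$-net of the Euclidean unit ball of this span. Project the grid onto the probability simplex to obtain a set $\mathcal B_w$ of at most $(2SH/\varepsilon)^{c(m+1)}$ beliefs.

Let $b$ be any belief with $f=\mathbf 1^\top M_wb>0$. The posterior $b'=M_wb/f$ is within Euclidean distance $\sigma_k(M_w)/f$ of the span. Projection onto the simplex does not increase distances to $b'$, so a nearest point $\hat b'\in\mathcal B_w$ satisfies
$$\|b'-\hat b'\|_1\le\frac{\sqrt S\,\sigma_k(M_w)}f+\eta .$$
The word $w$ has probability $\pi(w)f$. By Theorem 5, the expected rounding error is at most $2\eta$ for every starting belief and every policy.

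Define a surrogate process that follows the POMDP, except that after every $L$ steps it rounds its belief in this way and redraws the hidden state from the rounded belief. Pass from the true process to the surrogate by switching on the roundings one at a time, in chronological order. Two consecutive processes agree until the new rounding. There the conditional laws of the hidden state are $b'$ and $\hat b'$, and afterwards the dynamics are the same. Each rounding therefore changes the trajectory law by at most $2\eta$ in $\ell_1$. The total change is at most $\varepsilon$, so the value of every policy changes by at most $\varepsilon/2$.

The surrogate is a finite MDP. Its state consists of the time, the last rounded belief (or $\mu$), and the observations and actions since that rounding. Dynamic programming solves it within the stated number of operations. Its optimal policy, extended arbitrarily to histories that are impossible in the surrogate, is $\varepsilon$-optimal in the POMDP. ∎
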